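# Normal Factors of Memoryless Individual Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A numerical sequence is memoryless if no Markov prediction scheme does better than a constant under the squared loss. A binary memoryless sequence is normal, that is, it has the block frequencies of an i.i.d. process. With three or more values the frequencies need not even converge. We ask which normal sequences can be recovered from such a sequence as limits of sliding-block codes. It is shown that a memoryless sequence with finitely many values in $[0,1]$ and centering constant $c$ can be coded onto a normal sequence of any entropy below the sliding average of the binary divergences $D(x_i\|c)$. This rate is best possible, although it can be far below the entropy of the sequence. For a general loss, the optimal rate is identified as a single-letter mutual information. It follows that Sinai's factor theorem fails for individual sequences. Approximate normality, by contrast, can be achieved up to the least entropy that memorylessness permits.

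**Key words and phrases.** Individual sequence, memoryless, normal sequence, sliding-block code, Sinai's theorem, randomness extraction.

## 1 Introduction

Sinai's factor theorem [16] says that an ergodic process can be coded onto any i.i.d. process of no greater entropy. Thus all of its unpredictability can be converted into pure randomness. The code depends on the law of the process. An individual sequence may have no single law, since its frequencies can oscillate forever, and one code must then serve all the laws that the sequence approaches.

Nobel [11] called a sequence memoryless if its past is of no use in predicting it under the squared loss. He proved that a binary memoryless sequence has the statistics of coin tossing, and observed that a memoryless sequence with three values can fail to have limiting frequencies. This suggests a question. Does a memoryless sequence always *contain* a coin-tossing sequence, and if so, how much entropy can that sequence have?

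We answer the question for sequences with finitely many values. Apart from an obvious degeneracy, a coin-tossing sequence is always present. The amount that can be guaranteed is not the entropy of the sequence. It is the information retained when each term is rounded at random, without bias, to one of the two extreme values.

### 1.1 Memoryless Sequences

Let $\mathbf x=x_1,x_2,\ldots$ take values in a finite set $A$, and write $x_i^j=x_i,\ldots,x_j$. Logarithms are natural. We use $H$ for Shannon entropy, $D$ for divergence, and $h(\mu)$ for the entropy rate of a stationary law $\mu$. The coordinate process on $A^{\mathbb Z}$ is $X$, and $\mathcal F_t=\sigma(X_s:s\le t)$.

A stationary law $\mu$ on $A^{\mathbb Z}$ is a *limit law* of $\mathbf x$ if, along some sequence of lengths $n$, the relative frequency of every word in $x_1^n$ tends to its $\mu$-probability. The set $V(\mathbf x)$ of limit laws is nonempty and weakly compact. For every $\varphi:A^m\to\mathbb R$,
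$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\varphi(x_{i+1}^{i+m})=\max_{\mu\in V(\mathbf x)}E_\mu\varphi(X_1^m).\tag{1}$$
We call $\mathbf x$ *regular* if it has just one limit law. It is *$q$-normal* if that law is the i.i.d. law $q^{\mathbb Z}$.

**Definition** ([11])**:** Let $A\subset\mathbb R$. The sequence $\mathbf x$ is *memoryless*, with centering constant $c$, if
$$\liminf_{n\to\infty}\frac1n\sum_{t=k+1}^n\Big[(g(x_{t-k}^{t-1})-x_t)^2-(c-x_t)^2\Big]\ge0\tag{2}$$
for every $k\ge0$ and every $g:A^k\to\mathbb R$.

The predictors in [11] are continuous, which is no restriction on a finite set. By Theorem 1 of that paper, the binary memoryless sequences are the binary sequences that are $q$-normal for some $q$.

### 1.2 Factors of a Sequence

A *sliding-block code* is a map $f:A^{2k+1}\to B$ with $B$ finite. It acts by $f(\mathbf x)_i=f(x_{i-k}^{i+k})$, the first $k$ terms being arbitrary. Let $\bar d(\mathbf y,\mathbf z)$ be the upper density of $\{i:y_i\ne z_i\}$.

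**Definition:** A finite-valued sequence $\mathbf y$ is a *factor* of $\mathbf x$ if there are sliding-block codes $f_j$ with $\bar d(f_j(\mathbf x),\mathbf y)\to0$. The *extractable entropy* of $\mathbf x$ is
$$S(\mathbf x)=\sup\{H(q):\mathbf x\text{ has a }q\text{-normal factor}\}.$$

This is the individual-sequence form of a factor map (cf. [17]). If $\mathbf x$ is regular and its limit law $\mu$ is ergodic, then $S(\mathbf x)=h(\mu)$, by Sinai's theorem and Lemma 5 below.

### 1.3 Overview of Some Related Work

Frongillo and Nobel [5] extended the theory of memoryless sequences to general losses, and described them through their limit laws. Neither [5] nor [11] considers codings.

Harvey, Holroyd, Peres and Romik [6] constructed a single finitary code that maps all i.i.d. sources of sufficient entropy on a given alphabet onto a prescribed i.i.d. process. They also treat Markov sources. The limit laws of a memoryless sequence can form a much larger family, with dependence of unbounded range.

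Santha and Vazirani [13] showed that a nearly fair bit cannot be extracted from a coin whose bias is adjusted by an adversary. Beigi, Etesami and Gohari [2] found that extraction can be possible for dice, by a martingale method. Beigi, Bogdanov, Etesami and Guo [1] classified finite families of dice, and in the favorable case extract a linear number of bits with exponentially small error. These results concern finite blocks and allow a positive error. Here the code is stationary, the output is exactly normal, and the exact rate is found. In algorithmic randomness, a negative result in the spirit of our Corollary 2 is due to Miller [9].

Several ingredients of our proofs are borrowed. Driving a martingale of probability vectors toward a point mass is the method of [1]. Our update rule is a form of posterior matching, due to Horstein [7] and to Shayevitz and Feder [14]. Nested markers go back to Keane and Smorodinsky [8]. The optimization (4) below is known in the study of perfect privacy [3, 12]. Theorem 4 uses the block-source technique of extractor theory, as in Nisan and Zuckerman [10].

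### 1.4 Outline

Section 2 states the results, first for the squared loss and then for general losses. Section 3 evaluates the rate in several examples. Section 4 contains the proofs, with four technical lemmas collected in Section 4.6.

## 2 Overview of Principal Results

### 2.1 Existence of Normal Factors

A sliding-block code cannot carry randomness from one long stretch of a sequence to another. The relevant average is therefore taken over windows, with the same double limit as in the central limit theorem of [11].

**Definition:** For $\varphi:A\to\mathbb R$, the *lower sliding mean* $M(\varphi,\mathbf x)$ is the supremum of the numbers $R$ such that
$$\lim_{m\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\Big(R-\frac1m\sum_{j=1}^m\varphi(x_{i+j})\Big)_+=0.\tag{3}$$
The sequence has *stable frequencies* $p$ if $M(\varphi,\mathbf x)=\sum_ap(a)\varphi(a)$ for every $\varphi$.

Thus $\mathbf x$ has stable frequencies $p$ when most long windows have letter frequencies near $p$. For $a\in[0,1]$ and $0<c<1$, put
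$$D(a\|c)=a\log\frac ac+(1-a)\log\frac{1-a}{1-c}.$$

**Theorem 1** *Let $\mathbf x$ be memoryless, with finitely many values in $[0,1]$ and centering constant $c\in(0,1)$. Then $\mathbf x$ has a $q$-normal factor for every $q$ with*
$$H(q)<M\big(D(\cdot\|c),\mathbf x\big).$$

**Corollary 1** *A finite-valued memoryless sequence $\mathbf x$ with centering constant $c$ has a binary memoryless factor of positive entropy if and only if $M((\cdot-c)^2,\mathbf x)>0$.*

### 2.2 Sharpness of the Rate

After an affine change of scale, the least and greatest values of the sequence are $0$ and $1$. With this normalization Theorem 1 cannot be improved, whatever the positive letter frequencies may be.

**Theorem 2** *Let $\{0,1\}\subseteq A\subset[0,1]$, and let $p$ be a positive probability vector on $A$ with mean $c$. For every $\epsilon>0$ and $k_0\ge1$ there is a memoryless sequence $\mathbf x$ with stable frequencies $p$ such that*
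$$S(\mathbf x)=\sum_ap(a)D(a\|c).$$
*Moreover:*

*(i) no regular factor of $\mathbf x$ has entropy rate greater than $S(\mathbf x)$;*

*(ii) every word of length $k_0$ has the same limiting frequency in $\mathbf x$ as under $p^{\mathbb Z}$;*

*(iii) every ergodic component of every limit law of $\mathbf x$ has entropy rate at least $H(p)-\epsilon$.*

The rate in Theorem 2 never exceeds $\log2$. It is strictly less than $H(p)$ whenever $|A|\ge3$.

### 2.3 General Losses

Let $K$ be a closed convex set of probability vectors on $A$. We assume that each letter has positive probability under some member of $K$. Let $\mathcal P_K$ be the set of stationary laws under which
$$P(X_0=\cdot\mid\mathcal F_{-1})\in K\quad\text{almost surely}.$$
By convexity and martingale convergence, it is equivalent to require this for every finite past. Hence $\mathcal P_K$ is compact and convex. Invariant events belong to $\mathcal F_{-1}$ up to null sets, so almost every ergodic component of a law in $\mathcal P_K$ is again in $\mathcal P_K$.

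**Definition:** A sequence $\mathbf x$ is *$K$-memoryless* if $V(\mathbf x)\subseteq\mathcal P_K$.

Suppose that the squared loss in (2) is replaced by a real-valued loss $\ell(r,a)$. By (1), the resulting condition says that, under each limit law, $c$ is an optimal prediction given any finite past. It is therefore equivalent to $K$-memorylessness for
$$K=\Big\{p:\ c\text{ minimizes }r\mapsto\sum_ap(a)\ell(r,a)\Big\}.$$
This is the finite-alphabet form of the characterizations in [5, 11].

Call a channel $W(u|a)$ from $A$ to a finite set *balanced* if its output law $w=\sum_ap(a)W(\cdot|a)$ is the same for all $p\in K$. Outputs with $w(u)=0$ never occur and will be deleted. Put $\iota_W(a)=D(W(\cdot|a)\|w)$, and define
$$I_K(p)=\sup_{W\text{ balanced}}\sum_ap(a)\iota_W(a),\qquad C(K)=\min_{p\in K}I_K(p).\tag{4}$$
For $p\in K$, the sum in (4) is the mutual information across $W$ with input law $p$.

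**Theorem 3** *(a) If $\mathbf x$ is $K$-memoryless and $W$ is balanced, then $\mathbf x$ has a $q$-normal factor whenever $H(q)<M(\iota_W,\mathbf x)$. In particular, $S(\mathbf x)\ge I_K(p)$ if $\mathbf x$ has stable frequencies $p$.*

*(b) For every $p$ in the relative interior of $K$, every $\epsilon>0$ and every $k_0\ge1$, some $K$-memoryless sequence with stable frequencies $p$ has $S(\mathbf x)=I_K(p)$ and satisfies (i)–(iii) of Theorem 2.*

*(c) The minimum of $S(\mathbf x)$ over all $K$-memoryless sequences is $C(K)$.*

If $K$ has interior in the simplex, the rate is zero. Sinai's theorem can therefore fail completely for an individual sequence.

**Corollary 2** *For every $\epsilon\in(0,1/2)$ there is a binary sequence with the following properties. Under each of its limit laws, $|P(X_0=1\mid\mathcal F_{-1})-1/2|\le\epsilon$ almost surely. Each of its regular factors is constant outside a set of density zero.*

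### 2.4 Approximate Normality

When $C(K)>0$, the gap between $C(K)$ and the entropy arises only in the passage to a limit.

**Theorem 4** *Suppose that $C(K)>0$ and $H(q)<\min_{p\in K}H(p)$. For every $\epsilon>0$ there is a sliding-block code $f$ such that, for every $K$-memoryless $\mathbf x$, each limit law of $f(\mathbf x)$ has entropy rate at least $H(q)-\epsilon$ and one-letter marginal within $\epsilon$ of $q$.*

If also $H(q)>C(K)$, then by Theorem 3(c) there is a sequence on which these increasingly accurate codes cannot be chosen to converge.

**Remark:** We do not decide whether the supremum defining $S(\mathbf x)$ is attained in Theorems 2 and 3. Nor do we treat sequences with infinitely many values.

## 3 Examples

### 3.1 The Squared Loss

For $A=\{0,1\}$ the rate is $H(c,1-c)$. Nothing is lost, in agreement with the fact that the sequence is already normal.

For $A=\{-1,0,1\}$ and $c=0$, the rate is one bit for each nonzero term. The signs can be recovered in full, but in the worst case nothing can be recovered from the positions of the zeros. The three-valued example in [11] has longer and longer runs of zeros, of positive upper density, and so has no normal factor of positive entropy.

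Consider next a memoryless sequence of die rolls, with $A=\{1,\ldots,6\}$ and $c=7/2$. Let $H_2$ be the binary entropy function in bits. If the six faces have stable frequencies $1/6$, the guaranteed rate is
$$1-\tfrac13\big(H_2(1/5)+H_2(2/5)\big)\approx0.436\text{ bits}.$$
This is sharp even among sequences whose limit laws all have entropy close to $\log_26\approx2.585$ bits. With no assumption on frequencies, the guaranteed rate is $1-H_2(2/5)\approx0.029$ bits. Theorem 4 gives approximate normality at every rate below $H_2(1/6)\approx0.650$ bits.

### 3.2 Other Losses

For $p$ in the relative interior of $K$, one has $I_K(p)>0$ exactly when $K$ has empty interior in the simplex. In that case some nonzero $\psi:A\to[-1,1]$ has mean zero throughout $K$, and $W(\pm|a)=(1\pm\psi(a))/2$ is balanced. Otherwise $K$ spans $\mathbb R^A$, and every balanced channel has $W(\cdot|a)=w$ for all $a$.

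Both cases occur for the absolute loss, where $K$ consists of the laws with median $c$. If $c$ lies strictly between two consecutive letters, the rate is $\log2$. If $c$ is a letter, then $K$ has interior and the rate is zero.

## 4 Proofs of Principal Results

### 4.1 A Single Update

The code will maintain a probability distribution for its own output, and revise it as the input is read. The following lemma describes one revision. Fix a balanced channel $W$ with output set $U$, and write $\iota=\iota_W$. The norm is Euclidean.

**Lemma 1** *For $\gamma>0$ and $0<\epsilon<1$ there is a constant $\Lambda\ge0$ with the following property. Put*
$$\Psi(\pi)=H(\pi)+\Lambda(1-\|\pi\|^2).$$
*If $\pi$ is a probability vector on any finite set and $\max\pi\le1-\epsilon$, then there are probability vectors $\pi^a$, $a\in A$, such that for every $p\in K$,*
$$\sum_ap(a)\pi^a=\pi,\qquad\Psi(\pi)-\sum_ap(a)\Psi(\pi^a)\ge\sum_ap(a)\iota(a)-\gamma.\tag{5}$$

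**Proof:** We shall choose a channel $\Gamma(y|u)$ that carries $w$ to $\pi$, and set
$$\pi^a(y)=\sum_uW(u|a)\Gamma(y|u).$$
The first part of (5) then holds because $W$ is balanced. It implies that the left side of the second part equals
$$\sum_ap(a)\big[D(\pi^a\|\pi)+\Lambda\|\pi^a-\pi\|^2\big].$$
It suffices to make each bracket at least $\iota(a)-\gamma$.

Suppose first that $\max\pi\le\delta$, where $\delta$ is to be chosen. Partition $[0,1)$ into intervals of lengths $\pi(y)$, and also into intervals of lengths $w(u)$. A uniform point of $[0,1)$ couples $y$ and $u$, and so defines $\Gamma$. All but at most $|U|$ intervals of the first partition lie inside an interval of the second. Hence there is a function $\hat u(y)$ that equals $u$ except with probability $|U|\delta$.

The images of $\pi^a$ and $\pi$ under $\hat u$ are then within $|U|\delta/\min w$ of $W(\cdot|a)$ and $w$, respectively, in total variation. Since $w$ is positive, divergence is continuous at this pair. By data processing, we can fix $\delta>0$, depending only on $W$ and $\gamma$, so that $D(\pi^a\|\pi)\ge\iota(a)-\gamma$ for all $a$.

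Suppose next that $\delta<\pi(y^*)\le1-\epsilon$ for some $y^*$. Fix $\phi:U\to[-1,1]$ such that $\sum_uw(u)\phi(u)=0$, while
$$\phi_a:=\sum_uW(u|a)\phi(u)\ne0\quad\text{whenever }\iota(a)>0.$$
This only requires avoiding finitely many proper subspaces of $w^\perp$. Let $\kappa=\min(\delta,\epsilon)$. Set $\Gamma(y^*|u)=\pi(y^*)+\kappa\phi(u)$, and distribute the remaining mass over the other points in proportion to $\pi$. Then $\Gamma$ carries $w$ to $\pi$, and $\|\pi^a-\pi\|\ge\kappa|\phi_a|$. Any $\Lambda$ with $\Lambda\kappa^2\phi_a^2\ge\iota(a)$ for all $a$ will do. ∎

### 4.2 Construction of the Code

**Proposition 1** *Let $q$ be a probability vector on $B$, and let $R>H(q)$. Let $\mathcal P$ be the set of laws in $\mathcal P_K$ almost all of whose ergodic components satisfy $E\iota(X_0)\ge R$. There is a shift-commuting Borel map $\Phi:A^{\mathbb Z}\to B^{\mathbb Z}$ such that:*

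*(a) $\Phi(X)$ has law $q^{\mathbb Z}$ under every $\mu\in\mathcal P$;*

*(b) for each compact $V\subseteq\mathcal P$ and each $\epsilon>0$, some sliding-block code $f$ satisfies $\mu\{f(X)_0\ne\Phi(X)_0\}\le\epsilon$ for all $\mu\in V$.*

**Proof:** Let $\gamma=(R-H(q))/3$. For $j\ge1$ apply Lemma 1 with $\epsilon=2^{-j}$. This gives a constant $\Lambda_j$, a function $\Psi_j$, and a level-$j$ update rule. Choose integers $L_j\to\infty$ with
$$\sum_{j\ge0}\Lambda_{j+1}/L_j\le\gamma.\tag{6}$$

A periodic law in $\mathcal P_K$ has $E\iota(X_0)=0$. Indeed, the point mass at each letter $a$ that it uses lies in $K$, so $W(\cdot|a)=w$. Hence almost all components of the laws in $\mathcal P$ are aperiodic.

Lemma 2 now supplies an invariant set $\mathcal X$, of full measure for all these laws, and on it nested sets of times $N_0\supseteq N_1\supseteq\cdots$. Each $N_j$ is unbounded in both directions, their intersection is empty, and $P(t\in N_j)\le1/L_j$. Whether $t\in N_j$ is decided by finitely many coordinates before $t$.

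*Step 1: Definition of the scheme.* Let $s_j(t)$ be the last point of $N_j$ that is at most $t$. The *groups* at time $t$ are the possibly empty intervals
$$G_j(t)=[s_j(t),s_{j-1}(t)),\qquad j\ge1.$$
They partition $(-\infty,s_0(t))$. Group $j$ carries probability vectors $\pi^-_{j,t}$ and $\pi^+_{j,t}$ on $B^{G_j(t)}$, held before and after $X_t$ is read. An empty group carries the trivial vector $(1)$. The vectors evolve by two rules.

*Update.* Time $t$ is *active at level $j$* if $j$ is the least index with $\max\pi^-_{j,t}\le1-2^{-j}$. In that case set $\pi^+_{j,t}=(\pi^-_{j,t})^{X_t}$, using the level-$j$ rule, and leave the other vectors unchanged. If there is no such index, then $t$ is *idle* and no vector changes.

*Regroup.* If $t+1\notin N_0$, the groups and their vectors pass unchanged to time $t+1$. If $t+1\in N_k\setminus N_{k+1}$, then groups $1,\ldots,k$ become empty, and
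$$G_{k+1}(t+1)=G_{k+1}(t)\cup\cdots\cup G_1(t)\cup[s_0(t),t].$$
This group receives the product of $\pi^+_{k+1,t},\ldots,\pi^+_{1,t}$ and $q^{[s_0(t),t]}$. Higher groups are unchanged.

The first $j$ groups are empty at each point of $N_j$, and their evolution does not involve higher groups. The rules therefore define every vector by a finite recursion, and they commute with the shift.

Define a random probability measure on $B^{\mathbb Z}$ by
$$P_t=\Big(\bigotimes_{j\ge1}\pi^+_{j,t}\Big)\otimes q^{[s_0(t),\infty)}.$$
For a cylinder $F$, the value $P_t(F)$ is decided by finitely many input coordinates up to time $t$, their number depending on the point of $\mathcal X$.

Regrouping does not alter the product measure. An update alters at most one factor, and the choice of that factor is $\mathcal F_{t-1}$-measurable. By the first part of (5), $P_t(F)$ is thus a martingale under every $\mu\in\mathcal P$. It equals $q^{\mathbb Z}(F)$ when $t$ precedes all the coordinates of $F$.

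*Step 2: Idle times occur.* Fix an ergodic $\mu\in\mathcal P$ and an integer $J$. Say that group $j$ is *counted* at time $t\ge1$ if $j\le J$ and $G_j(t)\subseteq[1,\infty)$. Let $Z_t^\pm$ be the sum of $\Psi_j(\pi^\pm_{j,t})$ over the counted groups. Each $Z_t^\pm$ is nonnegative and bounded, and $Z_1^-=0$.

Let $A_t\in\mathcal F_{t-1}$ be the event that $t$ is active at the level of a counted group. By (5),
$$E[Z_t^--Z_t^+]\ge E[\iota(X_t);A_t]-\gamma.\tag{7}$$

Now consider a regrouping, with $t+1\in N_k\setminus N_{k+1}$. If the merged group is not counted, the sum does not increase. If it is counted, so were all the groups merged into it. Entropy is additive over products, so in both cases
$$Z_{t+1}^--Z_t^+\le\Lambda_{k+1}+H(q)\,\big|[s_0(t),t]\cap[1,\infty)\big|.$$
The intervals $[s_0(t),t]$ arising from different regroupings are disjoint. Summing, and using (6), (7) and $Z_n^+\ge0$, we obtain
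$$\frac1n\sum_{t=1}^nE[\iota(X_t);A_t]\le H(q)+2\gamma.$$
By stationarity, the summands increase to $E[\iota(X_0);\,0\text{ is active at a level}\le J]$. Letting $n\to\infty$ and then $J\to\infty$ gives
$$E[\iota(X_0);\,0\text{ is not idle}]\le H(q)+2\gamma<R\le E\iota(X_0).$$
Time $0$ is therefore idle with positive probability. By ergodicity, there are almost surely arbitrarily late idle times. By ergodic decomposition, the same is true under every $\mu\in\mathcal P$.

*Step 3: The output is i.i.d.* Fix a coordinate $s$. For large $t$ it lies in a group $G_{j(t)}(t)$, and $j(t)\to\infty$. When $t$ is idle, the vector of this group has an atom larger than $1-2^{-j(t)}$. The same then holds for the marginal of $P_t$ at $s$. This marginal is a bounded martingale, so it converges almost surely, and its limit must be a point mass.

Let $\Phi(X)_s$ be the location of that mass. On the invariant null set where some such limit fails to exist, let $\Phi(X)$ be a fixed constant sequence. For each cylinder $F$ we have $P_t(F)\to I\{\Phi(X)\in F\}$, and hence
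$$P(\Phi(X)\in F\mid\mathcal F_t)=P_t(F).\tag{8}$$
Taking $t$ before the coordinates of $F$ proves (a).

*Step 4: Uniform approximation.* Let $\hat Y_t$ be the most likely letter at coordinate $0$ under $P_t$, with ties broken by a fixed rule. By (8),
$$e_t(\mu):=\mu\{\hat Y_t\ne\Phi(X)_0\}=E_\mu\big[1-\max_bP_t(y_0=b)\big].$$
The maximum is a submartingale tending to $1$, so $e_t(\mu)$ decreases to $0$. By Lemma 3, $e_t$ is a uniform limit on $V$ of continuous functions, and so is continuous there. Dini's theorem gives a $t$ with $\sup_Ve_t\le\epsilon/2$. Applying Lemma 3 to $\hat Y_t$ proves (b). ∎

### 4.3 An Upper Bound for Regular Factors

The idea is to perturb an i.i.d. law according to a periodic schedule. The output must be independent of any such schedule. A code with a fixed window cannot distinguish a suitable schedule of long period from a random one, so the output must be independent of random schedules too.

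Fix $p$ in the relative interior of $K$, so that $p$ is positive. Fix also $\epsilon>0$ and $k_0\ge1$. Choose a nonempty finite set $\mathcal D$ with the same linear span as $K-p$, such that
$$p\pm d\in K\quad\text{and}\quad H(p\pm d)\ge H(p)-\epsilon\qquad(d\in\mathcal D).$$

Let $d\in\mathcal D$, and let $v\in A^m$ be a word with $m\ge1$. A *schedule* is a stationary process $(\sigma_t,\beta_t)$ with values in $\{-1,1\}\times\{0,1\}$. Given a schedule, put
$$\Omega_t=\sigma_t\,I\{\beta_t=1,\ \beta_{t-1}=\cdots=\beta_{t-m}=0\}.$$
Independently of it, take independent letters $\xi_{t,i}$ with laws $p+id$, for $t\in\mathbb Z$ and $i\in\{-1,0,1\}$. Set
$$X_t=\begin{cases}\xi_{t,\Omega_t}&\text{if }(\xi_{t-m,0},\ldots,\xi_{t-1,0})=v,\\ \xi_{t,0}&\text{otherwise.}\end{cases}$$
If $\Omega_t\ne0$, the preceding $m$ values of $\Omega$ vanish. The conditional law of $X_t$, given the schedule and the past of $X$, is therefore
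$$p+\Omega_t\,I\{X_{t-m}^{t-1}=v\}\,d.\tag{9}$$
Thus the law of $X$ belongs to $\mathcal P_K$, and its entropy rate is at least $H(p)-\epsilon$.

The *random schedule* is i.i.d. and uniform. For this schedule, condition on $\beta$ and $\sigma_0$, and average (9) over the other signs. The conditional law of $X$ then has density
$$1+\Omega_0\,I\{X_{-m}^{-1}=v\}\,\frac{d(X_0)}{p(X_0)}\tag{10}$$
with respect to $p^{\mathbb Z}$. In particular, the unconditional law of $X$ is $p^{\mathbb Z}$.

The *$k$th periodic schedule* is a uniformly shifted de Bruijn cycle of order $k+m$. This is a periodic sequence in which every word of length $k+m$ occurs once per period. It gives $(\Omega,X)$ the same $k$-block distribution as the random schedule does. Let $\mu_{v,d,k}$ be the resulting law of $X$. It is ergodic, being a factor of the product of a periodic orbit and an i.i.d. process. Define
$$V_p=\{p^{\mathbb Z}\}\cup\{\mu_{v,d,k}:\ d\in\mathcal D,\ |v|\ge1,\ k\ge\max(k_0,|v|)\}.$$
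Only finitely many of these laws have a given index $k$, so $V_p$ can accumulate only at $p^{\mathbb Z}$.

**Proposition 2** *If $V(\mathbf x)\supseteq V_p$, and $\mathbf y$ is a regular factor of $\mathbf x$ with limit law $\nu$, then $\nu$ is a factor of $p^{\mathbb Z}$ and $h(\nu)\le I_K(p)$.*

**Proof:** Take $\Phi$ and $f_j$ from Lemma 5, and put $Y=\Phi(X)$. Under every law in $V_p$, the process $Y$ has law $\nu$. In particular $\nu$ is a factor of $p^{\mathbb Z}$, and is ergodic under every power of the shift.

Fix $v$, $d$, and a cylinder $F$ involving $r$ coordinates. Consider a periodic schedule. The conditional law of $Y$ given the schedule is absolutely continuous with respect to $\nu$, and is invariant under a power of the shift. It must therefore equal $\nu$. Since $E\Omega_0=0$, we get $E[\Omega_0I\{Y\in F\}]=0$, and so
$$\big|E[\Omega_0I\{f_j(X)\in F\}]\big|\le r2^{-j}.$$
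For fixed $j$ and large $k$, the left side is the same for the $k$th periodic schedule as for the random one. The bound thus holds for the random schedule. Letting $j\to\infty$ and using (10), we find that under $p^{\mathbb Z}$,
$$E\Big[I\{Y\in F\}\,I\{X_{-m}^{-1}=v\}\,\frac{d(X_0)}{p(X_0)}\Big]=0.$$

Let $Q=P(X_0=\cdot\mid\mathcal F_{-1},Y)$, computed under $p^{\mathbb Z}$ and conditioned on the whole process $Y$. Since $F$ and $v$ are arbitrary, almost surely
$$\sum_aQ(a)\frac{d(a)}{p(a)}=0\qquad(d\in\mathcal D).\tag{11}$$
Also $EQ=p$. The entropy addition formula $h(X,Y)=h(Y)+H(X_0\mid\mathcal F_{-1},Y)$ gives
$$h(\nu)=H(p)-EH(Q)=E\,D(Q\|p).$$

By Carathéodory's theorem there are finitely many probability vectors $Q_u$ satisfying (11), and weights $w(u)$, such that
$$\sum_uw(u)Q_u=p,\qquad\sum_uw(u)D(Q_u\|p)=h(\nu).$$
Then $W(u|a)=w(u)Q_u(a)/p(a)$ is a channel. By (11), its output law is $w$ for every input law in $K$, so it is balanced. Its mutual information at $p$ is $h(\nu)$. ∎

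### 4.4 The Optimal Rate

We use the following standard fact, which is a special case of a theorem of Sigmund [15]; see also [4].

**Theorem A** *Every nonempty compact connected set of stationary laws on $A^{\mathbb Z}$ equals $V(\mathbf x)$ for some sequence $\mathbf x$.*

**Proof of Theorem 3:** (a) Let $R=M(\iota_W,\mathbf x)$. By Lemma 4, $V(\mathbf x)$ is a compact subset of the class $\mathcal P$ in Proposition 1. That proposition and Lemma 5 yield the factor.

(b) Join $p^{\mathbb Z}$ to each member of $V_p$ by a line segment. The union of these segments is a compact connected subset of $\mathcal P_K$, so it equals $V(\mathbf x)$ for some $\mathbf x$. All ergodic components of limit laws of $\mathbf x$ lie in $V_p$. They agree with $p^{\mathbb Z}$ on words of length $k_0$, and have entropy rate at least $H(p)-\epsilon$. This proves (ii) and (iii), and by Lemma 4 it shows that $\mathbf x$ has stable frequencies $p$. Part (a) and Proposition 2 give $S(\mathbf x)=I_K(p)$ and (i).

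(c) The functions $\iota_W$ form a convex set, since two balanced channels can be mixed on disjoint output sets. The minimax theorem therefore gives
$$C(K)=\sup_W\min_{p\in K}\sum_ap(a)\iota_W(a).$$
Every law in $\mathcal P_K$ has its one-letter marginal in $K$. By Lemma 4 and part (a), every $K$-memoryless sequence has $S(\mathbf x)\ge C(K)$.

For the reverse inequality, choose $\mathbf x$ with $V(\mathbf x)=\mathcal P_K$. Proposition 2 gives $S(\mathbf x)\le I_K(p)$ throughout the relative interior of $K$. As $I_K$ is finite and convex, its infimum over the relative interior is $C(K)$. ∎

**Proof of Theorems 1 and 2:** In Theorem 1 we may enlarge $A$ to contain $0$ and $1$. Let $K$ be the set of laws on $A$ with mean $c$. The rounding channel
$$W_0(1|a)=a,\qquad W_0(0|a)=1-a$$
is balanced, and $\iota_{W_0}(a)=D(a\|c)$. Theorem 1 follows from Theorem 3(a).

Since $K$ contains a positive vector, it spans the hyperplane orthogonal to the function $a\mapsto a-c$. For a balanced $W$, each function $W(u|\cdot)-w(u)$ is orthogonal to $K$, and so is a multiple of $a-c$. Hence
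$$W(u|a)=(1-a)W(u|0)+aW(u|1).$$
Thus $W$ is $W_0$ followed by another channel. By data processing, $I_K(p)=\sum_ap(a)D(a\|c)$, and Theorem 2 follows from Theorem 3(b). ∎

**Proof of Corollary 1:** Rescale so that the values lie in $(0,1)$. Sufficiency follows from Theorem 1 and the inequality $D(a\|c)\ge2(a-c)^2$.

Conversely, suppose that $\mathbf x$ has a $q$-normal factor with $H(q)>0$. By Lemma 5 each limit law has $q^{\mathbb Z}$ as a factor. As $q^{\mathbb Z}$ is ergodic, so does almost every ergodic component. The one-letter marginal $p$ of such a component has $H(p)\ge H(q)$. On this compact set of marginals, $\sum_ap(a)(a-c)^2$ has a positive minimum. Now apply Lemma 4. ∎

**Proof of Corollary 2:** Let $K=\{p:|p(1)-1/2|\le\epsilon\}$, and choose $\mathbf x$ with $V(\mathbf x)=\mathcal P_K$. As noted in Section 3.2, $I_K=0$. By Proposition 2, the limit law of any regular factor is a zero-entropy factor of an i.i.d. process. Such a factor is constant. ∎

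### 4.5 Approximate Normality

**Proof of Theorem 4:** We hash a long block of input, using a short seed extracted from the letters that follow it. Fix a small $\delta>0$ and an integer $N$ with $\delta^2N>\log|A|$. All estimates below are uniform over $\mu\in\mathcal P_K$.

*The seed.* As $C(K)>0$, there are a balanced $W$ and a $\gamma>0$ with $\sum_ap(a)\iota_W(a)\ge2\gamma$ throughout $K$. In particular, $\mathcal P_K$ contains no periodic law.

Start from the uniform vector on $\{1,\ldots,N\}$. Update it with successive input letters, as in Lemma 1, until an atom exceeds $1-\delta/2$. Each update lowers $\Psi$ by at least $\gamma$ in conditional mean. Given the past, the expected number of updates is thus at most $(\log N+\Lambda)/\gamma$. For a suitable constant $r$, the procedure stops within $r$ steps with conditional probability at least $1-\delta/2$.

Let the seed be the location of the largest atom after $r$ steps. The vector has uniform conditional mean, so the conditional law of the seed is within $\delta$ of uniform in total variation.

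*The hash.* Let $T_n\subseteq B^n$ be type classes whose types tend to $q$, so that $\log|T_n|=nH(q)+o(n)$. Choose a map $g:A^n\times\{1,\ldots,N\}\to T_n$ with independent uniform values. Call a set $F\subseteq T_n$ *small* if $|F|\le e^{-\delta n}|T_n|$. Call a word $v$ *bad for $F$* if $g(v,s)\in F$ for at least $\delta N$ seeds $s$.

The probability that a given small set has at least $|T_n|$ bad words is at most
$$\big(|A|^n\,2^N e^{-\delta^2Nn}\big)^{|T_n|}.$$
There are at most $2^{|T_n|}$ small sets. For large $n$ we can therefore fix $g$ so that each small set has fewer than $|T_n|$ bad words.

Choose $\eta>0$ with $H(q)+2\eta<\min_KH$. The variable $-\log\mu(X_0^{n-1}\mid\mathcal F_{-1})$ is a sum of $n$ terms whose conditional means are at least $\min_KH$ and whose conditional variances are uniformly bounded. By Chebyshev's inequality, it exceeds $n(H(q)+\eta)$ with conditional probability $1-o(1)$. Hence any set of at most $|T_n|$ words has conditional probability $o(1)$.

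Let $O=g(X_0^{n-1},s)$, where $s$ is the seed obtained from $X_n^{n+r-1}$. For large $n$, the preceding estimates give $P(O\in F\mid\mathcal F_{-1})\le3\delta$ for every small $F$. The outputs with conditional probability above $e^{\delta n}/|T_n|$ form a small set. The conditional law of $O$ thus has entropy at least
$$(1-3\delta)(\log|T_n|-\delta n)\quad\text{almost surely}.\tag{12}$$

*The code.* Take the set $N_0$ of Lemma 2 with $L_0=n^2$, and shift it $n+r$ places to the right. From each of its points lay down consecutive blocks of length $n+r$, as many as fit before the next point. The event that a block starts at time $0$ belongs to $\mathcal F_{-1}$, and has probability $(1-o(1))/n$. Write the hash of each block in its first $n$ places, and a fixed letter everywhere else. Call the resulting process $Y$. Its one-letter marginal tends to $q$ as $n\to\infty$.

Let $O_t$ be the hash of the block starting at $t$, or a blank if there is no such block. When a block starts at $0$, all earlier $O_t$ are determined by $\mathcal F_{-1}$. The entropy rate of $(O_t)$ is therefore at least $(1-o(1))/n$ times the bound (12). The process $(O_t)$ is determined by $Y$ and the block starts, and the latter have entropy rate $o(1)$. Hence
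$$h(Y)\ge(1-3\delta)(H(q)-\delta)-o(1).$$

Take $\delta$ small and then $n$ large. By Lemma 3, $Y$ can be approximated by a sliding-block code, uniformly on the compact set $\mathcal P_K$. By Fano's inequality this changes the entropy rate, as well as the marginal, by as little as we wish. Finally, every limit law of $f(\mathbf x)$ is the image under $f$ of a limit law of $\mathbf x$. ∎

### 4.6 Markers, Sliding Means and Limit Laws

A function on a set $\mathcal X\subseteq A^{\mathbb Z}$ is *finitary* if each point of $\mathcal X$ has finitely many coordinates that determine the value of the function among points of $\mathcal X$.

**Lemma 2** *Let $L_j\to\infty$ be positive integers. There are an invariant Borel set $\mathcal X$, of full measure for every aperiodic ergodic law, and shift-equivariant sets of times $N_0\supseteq N_1\supseteq\cdots$ defined on $\mathcal X$, with the following properties.*

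*(a) Each $N_j$ is unbounded in both directions, and $\bigcap_jN_j=\emptyset$.*

*(b) $P(t\in N_j)\le1/L_j$ under every stationary law on $\mathcal X$.*

*(c) The indicator of $\{t\in N_j\}$ is finitary, using only coordinates before $t$.*

**Proof:** Order the pasts $(X_t,X_{t-1},\ldots)$ lexicographically. Under an aperiodic ergodic law they are almost surely distinct. Their common law has no atoms, since an atom would recur.

Call $t$ an *$L$-mark* if the past at $t-L$ exceeds the past at every other time at distance less than $L$ from $t-L$. Marks are at least $L$ apart. When the pasts are distinct, whether $t$ is a mark is decided by finitely many coordinates before $t$.

Suppose that almost surely there were no marks. Starting from time $0$, we could then move forever to larger pasts, in steps shorter than $L$. The times whose pasts exceed the past at $0$ would have upper density at least $1/L$ in one direction. This contradicts the ergodic theorem on the event that the past at $0$ lies in the top $1/(2L)$ of its distribution. Marks therefore have positive density.

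Let $N_0$ be the set of $L_0$-marks. Let $N_j$ consist of those $t\in N_{j-1}$ for which $(t',t]$ contains an $L_j$-mark, where $t'$ is the preceding point of $N_{j-1}$. These intervals are disjoint, which gives (b). It follows that $\bigcap_jN_j$ is almost surely empty. Property (c) follows by induction. Take for $\mathcal X$ the set where the pasts are distinct, the $L_j$-marks are unbounded in both directions for every $j$, and $\bigcap_jN_j=\emptyset$. ∎

**Lemma 3** *Let $V$ be a compact set of laws, each giving full measure to $\mathcal X$, and let $\varphi$ be finitary on $\mathcal X$. For every $\epsilon>0$ there is a function $\varphi'$ of finitely many coordinates, with values in the range of $\varphi$, such that $\sup_{\mu\in V}\mu\{\varphi\ne\varphi'\}\le\epsilon$.*

**Proof:** Let $F_n$ be the union of the cylinders over $[-n,n]$ on whose intersection with $\mathcal X$ the function is constant. These clopen sets increase and cover $\mathcal X$. By Dini's theorem, $\mu(F_n)\to1$ uniformly on $V$. ∎

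**Lemma 4** *Condition (3) holds if and only if, for every $\mu\in V(\mathbf x)$, almost every ergodic component of $\mu$ satisfies $E\varphi(X_0)\ge R$.*

**Proof:** Let $a_m(\mu)=E_\mu\big(mR-\sum_{j=1}^m\varphi(X_j)\big)_+$. By (1), condition (3) says that $\max_{V(\mathbf x)}a_m/m\to0$. By the ergodic theorem, the condition on components says that $a_m/m\to0$ pointwise on $V(\mathbf x)$.

The $a_m$ are continuous, and subadditive in $m$, so $a_m/m$ decreases along powers of two. By Dini's theorem, pointwise convergence to zero is uniform along this subsequence. As $\max_{V(\mathbf x)}a_m$ is also subadditive, the convergence is then uniform along the full sequence. ∎

**Lemma 5** *The sequence $\mathbf x$ has a regular factor with limit law $\nu$ if and only if there are a shift-commuting Borel map $\Phi$ and sliding-block codes $f_j$ such that, under every $\mu\in V(\mathbf x)$, the process $\Phi(X)$ has law $\nu$ and*
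$$\mu\{f_j(X)_0\ne\Phi(X)_0\}\le2^{-j}.$$

**Proof:** Let $\mathbf y$ be such a factor, and choose $f_j$ with $\bar d(f_j(\mathbf x),\mathbf y)\le2^{-j}$. Each $\mu\in V(\mathbf x)$ is the first marginal of a limit law of the pair $(\mathbf x,\mathbf y)$. Under that law $Y$ has distribution $\nu$, and $P\{f_j(X)_0\ne Y_0\}\le2^{-j}$. Hence $f_j(X)\to Y$ almost surely, and we may take $\Phi=\lim_jf_j$ where the limit exists.

Conversely, put $\mathbf y^j=f_j(\mathbf x)$. By (1), $\bar d(\mathbf y^j,\mathbf y^k)\le2^{1-k}$ for $k\le j$. Choose $n_j$, with $n_{j+1}\ge2n_j$, so that $\mathbf y^j$ and $\mathbf y^k$ differ in at most $2^{2-k}n$ of their first $n$ places whenever $k\le j$ and $n\ge n_j$. Let $y_i=y_i^j$ for $n_j<i\le n_{j+1}$.

If $J\ge k$ and $n_J<n\le n_{J+1}$, the number of differences between $\mathbf y$ and $\mathbf y^k$ up to time $n$ is at most
$$n_k+2^{2-k}(n_{k+1}+\cdots+n_J+n)\le n_k+12\cdot2^{-k}n.$$
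Thus $\mathbf y$ is a factor of $\mathbf x$. Every limiting frequency in $\mathbf y^k$ of a word of length $m$ is within $m2^{-k}$ of its $\nu$-probability. Letting $k\to\infty$ gives $V(\mathbf y)=\{\nu\}$. ∎

## References

[1] S. Beigi, A. Bogdanov, O. Etesami and S. Guo, "Optimal deterministic extractors for generalized Santha–Vazirani sources," in *Proc. APPROX/RANDOM*, 2018.

[2] S. Beigi, O. Etesami and A. Gohari, "Deterministic randomness extraction from generalized and distributed Santha–Vazirani sources," *SIAM J. Comput.*, vol.46, pp.1-36, 2017.

[3] F.P. Calmon, A. Makhdoumi and M. Médard, "Fundamental limits of perfect privacy," in *Proc. IEEE Int. Symp. Info. Theory*, 2015.

[4] M. Denker, C. Grillenberger and K. Sigmund, *Ergodic Theory on Compact Spaces*, Lecture Notes in Math. 527, Springer, Berlin, 1976.

[5] R. Frongillo and A. Nobel, "Memoryless sequences for general losses," *J. Machine Learning Research*, vol.21, no.80, pp.1-28, 2020.

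[6] N. Harvey, A.E. Holroyd, Y. Peres and D. Romik, "Universal finitary codes with exponential tails," *Proc. London Math. Soc.*, vol.94, pp.475-496, 2007.

[7] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Info. Theory*, vol.9, pp.136-143, 1963.

[8] M. Keane and M. Smorodinsky, "A class of finitary codes," *Israel J. Math.*, vol.26, pp.352-371, 1977.

[9] J.S. Miller, "Extracting information is hard: a Turing degree of non-integral effective Hausdorff dimension," *Adv. Math.*, vol.226, pp.373-384, 2011.

[10] N. Nisan and D. Zuckerman, "Randomness is linear in space," *J. Comput. System Sci.*, vol.52, pp.43-52, 1996.

[11] A.B. Nobel, "Some stochastic properties of memoryless individual sequences," *IEEE Trans. Info. Theory*, vol.50, pp.1497-1505, 2004.

[12] B. Rassouli and D. Gündüz, "On perfect privacy," *IEEE J. Selected Areas Info. Theory*, vol.2, pp.177-191, 2021.

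[13] M. Santha and U.V. Vazirani, "Generating quasi-random sequences from semi-random sources," *J. Comput. System Sci.*, vol.33, pp.75-87, 1986.

[14] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Info. Theory*, vol.57, pp.1186-1222, 2011.

[15] K. Sigmund, "On dynamical systems with the specification property," *Trans. Amer. Math. Soc.*, vol.190, pp.285-299, 1974.

[16] Ya.G. Sinai, "On a weak isomorphism of transformations with invariant measure," *Mat. Sbornik*, vol.63, pp.23-42, 1964.

[17] B. Weiss, *Single Orbit Dynamics*, CBMS Regional Conference Series in Math. 95, Amer. Math. Soc., Providence, 2000.
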